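# A Complete Identifiability Criterion for Bifactor Models with Correlated Testlet Factors

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a bifactor model, every item measures a general factor and the factor of its own testlet. Fang, Guo, Xu, Ying and Zhang (2021) characterized identifiability when the testlet factors are uncorrelated. For correlated testlet factors, their necessary conditions and their sufficient conditions do not meet. This paper gives one necessary and sufficient condition that covers both models, and every model in which the testlet correlation matrix has a prescribed block-diagonal form. The condition is valid at every parameter value and is checked by linear algebra. It shows that global identifiability, local identifiability and nonsingularity of the information matrix coincide in these models. It also shows that two items per testlet can suffice. The same results hold for probit responses. For arbitrary patterns of zero correlations, deciding identifiability is shown to be coNP-hard.

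## 1. Introduction

The bifactor model (Holzinger and Swineford, 1937) describes a test whose items fall into groups, called testlets. One general factor acts on all items, and each testlet has a further factor of its own. In the standard model all factors are uncorrelated. The extended model (Jennrich and Bentler, 2012) lets the testlet factors correlate with one another. These models and their versions for binary items (Gibbons and Hedeker, 1992) are common tools for scoring tests with several content domains; see Reise (2012).

The loadings can be interpreted only if the response distribution determines them. The closest earlier work on this question is Fang et al. (2021). Their Theorem 1 settles it for the standard model. For the extended model they give necessary conditions (Theorem 3) and stronger sufficient conditions (Theorem 2 and Proposition 1), and they point out the gap in their Remark 1. Many tests with short testlets or with repeated loadings fall in this gap.

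Later work has addressed neighbouring problems. Qiao, Chen and Ying (2025) give sufficient conditions for recovering an unknown testlet partition, one of which is that the unique variances are identified. Bee, Koch and Eid (2023) study models assembled from submodels that are already identified. Sturma et al. (2025) give sufficient graphical criteria for generic identifiability with uncorrelated factors. Cui and Xu (2026a) characterize the identifiable block designs when the factor scores are fixed parameters and each block of loadings has full rank. Cui and Xu (2026b) allow an unknown latent distribution and a growing number of items. These results do not decide whether a given extended bifactor model with finitely many items is identified by its marginal distribution.

We answer that question at every parameter value. Theorem 1 below contains Theorem 1 of Fang et al. (2021) as a special case, and Theorem 2 closes their gap. The main observation is that the covariance equations, although nonlinear, confine any competing vector of general loadings to an explicit linear space. If this space is a line, the general loadings are identified. If it is larger, we construct a continuum of equivalent parameters.

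Section 2 treats linear models and Section 3 treats dichotomous responses. Section 4 gives the hardness result and relates the conditions to earlier ones, and Section 5 concludes. All proofs are in the supplementary part that follows.

## 2. Linear Bifactor Models

Let the $J$ items be partitioned into known nonempty testlets $\mathcal B_1,\dots,\mathcal B_G$ of sizes $J_1,\dots,J_G$. For $j\in\mathcal B_g$, the response is

$$Y_j=d_j+a[j]\,\eta_0+b[j]\,\eta_g+\epsilon_j .$$

Here $\eta_0\sim N(0,1)$, $(\eta_1,\dots,\eta_G)\sim N(0,\Sigma)$ and the errors $\epsilon_j\sim N(0,\lambda_j)$ are mutually independent. We assume that $\lambda_j>0$ and that $\Sigma=(\sigma_{gh})$ is a positive definite correlation matrix. Loadings may be zero. The intercepts are the item means, so we omit them and write $\theta=(a,b,\Sigma,\lambda)$.

For $x\in\mathbb R^J$, let $x_g$ be its subvector on $\mathcal B_g$ and $x_{-g}$ its subvector on the other items. Put $A_g=(a_g,b_g)$ and $\Lambda=\operatorname{diag}(\lambda)$. The covariance matrix $C$ of $Y$ has blocks

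$$C_{gg}=A_gA_g^T+\Lambda_{gg},\qquad C_{gh}=a_ga_h^T+\sigma_{gh}b_gb_h^T\quad(g\ne h).\tag{2.1}$$

A model is specified by the set $F$ of pairs $\{g,h\}$ for which $\sigma_{gh}$ is fixed at zero. Its parameter space $\mathfrak P(F)$ is open in the space of free coordinates. A free correlation may also happen to equal zero. Two points of $\mathfrak P(F)$ are *equivalent* if they give the same $C$.

**Definition 1.** The model is *identifiable* at $\theta$ if every equivalent point arises from $\theta$ by changing the signs of some factors. It is *locally identifiable* at $\theta$ if some neighbourhood of $\theta$ contains no other equivalent point. It is *regular* at $\theta$ if the Fisher information is nonsingular there, that is, if the Jacobian of $\theta\mapsto C$ has full column rank.

We use the following notation.

- $\mathcal Q_g=\{j\in\mathcal B_g:b[j]\neq0\}$, and $n_g$ is the number of nonzero rows of $A_g$.
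- $\mathcal H=\{g:\operatorname{rank}A_g=2\}$.
- Testlet $g$ is *isolated* if $\sigma_{gh}=0$ for all $h\ne g$.
- Testlet $g$ is *splittable* if $A_g$ has two disjoint sets of rows, each of rank two.
- An item of a testlet $g\in\mathcal H$ is *pivotal* if deleting its row lowers the rank of $A_g$. Equivalently, its unit vector $e_j$ lies in the column space of $A_g$.

In Fang et al. (2021), $\mathcal H$ is called $\mathcal H_3$ and the set of splittable testlets is called $\mathcal H_2$.

### 2.1 Block-diagonal bifactor model

Suppose the testlets are divided into known *clusters*. Correlations are free within clusters and fixed at zero between them. If every cluster is a single testlet, this is the standard model. If there is only one cluster, it is the extended model.

For a set $X$ of testlets, let $a^X\in\mathbb R^J$ equal $a$ on the items of $X$ and zero elsewhere. Call a cluster $X$ *active* if $a^X\ne0$, and let $m$ be the number of active clusters. Define

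$$\mathcal L_0=\begin{cases}\operatorname{span}\{a\}&\text{if } m\ge3,\\ \operatorname{span}\{a^X,a^{X'}\}&\text{if $m=2$, with active clusters $X$ and $X'$},\\ \mathbb R^J&\text{if } m\le1.\end{cases}$$

Let $c^{(g)}=\operatorname{Cov}(Y,\eta_g)$, so that $c^{(g)}_h=\sigma_{gh}b_h$. For $g\in\mathcal H$, let $\mathcal P_g$ be the set of its pivotal items, with one exception: if $g$ is isolated and $n_g=3$, then $\mathcal P_g$ consists of the three items with nonzero rows. Set

$$\mathcal L_g=\operatorname{span}\{a,\ c^{(g)},\ e_j\ (j\in\mathcal P_g)\},\qquad \mathcal L=\mathcal L_0\cap\bigcap_{g\in\mathcal H}\mathcal L_g .$$

The space $\mathcal L$ always contains $a$. If $\mathcal H$ is empty, then $\mathcal L=\mathcal L_0$.

**Theorem 1.** *In the linear block-diagonal bifactor model, identifiability, local identifiability and regularity at $\theta$ are equivalent. They hold if and only if both of the following conditions are satisfied.*

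- **R1** $\ |\mathcal Q_g|\ge2$ *for every $g$, and* $|\mathcal Q_g|\ge3$ *for every isolated $g$.*
- **R2** $\ \dim\mathcal L=1$.

Condition R1 is Condition E1N of Fang et al. (2021). It identifies the testlet parameters once the general loadings are known. Condition R2 identifies the general loadings. It is automatic when $m\ge3$. When $m=2$, it says that $a^X\notin\mathcal L_g$ for some $g\in\mathcal H$.

**Remark 1.** In general, a nonsingular information matrix guarantees only local identifiability, and the converse needs a constant-rank assumption (Rothenberg, 1971). In these models, the information matrix at a point decides global identifiability at that point.

### 2.2 Extended bifactor model

When all correlations are free, R2 can be made more explicit.

**Theorem 2.** *The linear extended bifactor model is identifiable at $\theta$ if and only if R1 and one of the following conditions hold.*

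- **E1** $\ |\mathcal H|\ge3$*, and there is no nonzero $r\in\mathbb R^G$ for which numbers $q_g$, $g\in\mathcal H$, exist with*

$$r_k=q_g\sigma_{gk}\ \text{ for all }g\in\mathcal H,\ k\ne g,\qquad r_g=q_g\ \text{ for all }g\in\mathcal H\text{ with }n_g\ge3.\tag{2.2}$$

- **E2** $\ |\mathcal H|=2$*, and at least one of the following is true.*
  - *(i) Some isolated testlet is splittable.*
  - *(ii) Delete the pivotal items and all items of the isolated members of $\mathcal H$. On the remaining items, $a$ and the vectors $c^{(g)}$, for non-isolated $g\in\mathcal H$, are linearly independent.*

System (2.2) asks that $r$ be a multiple of each row of $\Sigma$ indexed by $\mathcal H$, where the diagonal entry is disregarded if $n_g=2$.

**Remark 2.** Assume R1 and $|\mathcal H|\ge3$. Distinct rows of $\Sigma$ are linearly independent, so the model is identifiable whenever two members of $\mathcal H$ have $n_g\ge3$. If exactly one member $g$ has $n_g\ge3$, then $r$ must be proportional to row $g$. Identifiability then fails exactly when $\sigma_{hg}\ne0$ and $\sigma_{hk}=\sigma_{hg}\sigma_{gk}$ for all $h\in\mathcal H\setminus\{g\}$ and all $k\ne h$.

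The next two examples satisfy the necessary conditions of Fang et al. (2021) and none of their sufficient conditions.

**Example 1.** Let $G=3$, $\sigma_{12}\neq0$, and

$$A_1=A_2=\begin{pmatrix}1&1\\1&1\\1&2\end{pmatrix},\qquad A_3=\begin{pmatrix}t&1\\t&1\\t&1\end{pmatrix}.$$

Then $\mathcal H=\{1,2\}$, and the last item of each of these two testlets is pivotal. The remaining rows of $(a,c^{(1)},c^{(2)})$ are copies of $(1,1,\sigma_{12})$, $(1,\sigma_{12},1)$ and $(t,\sigma_{13},\sigma_{23})$. Their determinant is $(1-\sigma_{12})\{t(1+\sigma_{12})-\sigma_{13}-\sigma_{23}\}$. By E2, the model is identifiable exactly when

$$t(1+\sigma_{12})\ne\sigma_{13}+\sigma_{23}.$$

**Example 2.** Take four testlets of two items each, with every $A_g$ having rows $(1,1)$ and $(1,2)$, and let all correlations be nonzero. A nonzero solution of (2.2) has no zero entry and satisfies $r_3/r_4=\sigma_{13}/\sigma_{14}=\sigma_{23}/\sigma_{24}$. Thus eight items identify all five factors whenever $\sigma_{13}\sigma_{24}\ne\sigma_{14}\sigma_{23}$. If all correlations are equal, then $r=(1,1,1,1)^T$ solves (2.2), and the model is not identifiable.

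### 2.3 Other patterns of zero correlations

Fixing a zero correlation between two testlets of rank two does not help identification.

**Proposition 1.** *Let $F$ be arbitrary and $\theta\in\mathfrak P(F)$. If every pair in $F$ is contained in $\mathcal H$, then the model $\mathfrak P(F)$ is identifiable at $\theta$ if and only if the conditions of Theorem 2 hold.*

This yields a rule for test design. Let $\Gamma$ be the graph on $\{1,\dots,G\}$ whose edges are the free correlations.

**Corollary 1.** *The model $\mathfrak P(F)$ is identifiable almost everywhere if and only if every $J_g\ge2$, every vertex of degree zero in $\Gamma$ has $J_g\ge3$, and one of the following holds.*

- **D1** $\ G=2$*, the correlation is free, and* $\min(J_1,J_2)\ge3$.
- **D2** $\ G=2$*, the correlation is fixed at zero, and* $\max(J_1,J_2)\ge4$.
- **D3** $\ G\ge3$ *and some* $J_g\ge3$.
- **D4** $\ G\ge3$*, and $\Gamma$ is neither the triangle $K_3$ nor the star $K_{1,G-1}$.*

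*In all other cases it is identifiable almost nowhere.*

For the extended model, the shortest such tests have $6$ items when $G=2$, $7$ items when $G=3$, and $2G$ items when $G\ge4$.

## 3. Extensions to Dichotomous Responses

In the probit model, the factors are distributed as before. Given the factors, the responses are independent, with

$$P(Y_j=1\mid\eta)=\Phi(d_j+a[j]\eta_0+b[j]\eta_g),\qquad j\in\mathcal B_g .$$

Definition 1 applies with the vector of response-pattern probabilities in place of $C$.

**Theorem 3.** *For any $F$, the probit model is identifiable, locally identifiable or regular at $(d,a,b,\Sigma)$ if and only if the linear model has the same property at $(a,b,\Sigma,\mathbf 1)$. Hence Theorems 1 and 2, Proposition 1 and Corollary 1 hold for the probit model.*

The reduction uses thresholds and tetrachoric correlations, as in Proposition 2 of Fang et al. (2021).

## 4. Remarks

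### 4.1 Arbitrary patterns at arbitrary parameter values

Theorem 1 restricts the pattern $F$, and Proposition 1 restricts the parameter value. Unless P $=$ NP, no efficiently checkable criterion can dispense with both restrictions.

**Theorem 4.** *Given the testlets, a pattern $F$, and a rational covariance matrix generated by some $\theta\in\mathfrak P(F)$, it is coNP-hard to decide whether the model is identifiable at $\theta$. This remains true when all testlets have three items and the model is locally identifiable at $\theta$.*

The proof uses a sign ambiguity on each connected component of the graph of zero correlations. These components play a similar role in the one-factor model with correlated residuals (Stanghellini, 1997; Vicard, 2000).

### 4.2 Connections

In the standard model every testlet is isolated, so R1 requires $|\mathcal Q_g|\ge3$ for all $g$. Also $m$ is the number of testlets with $a_g\ne0$. Given R1, Condition R2 holds if $m\ge3$ and fails if $m\le1$. If $m=2$, Lemma 2 below shows that it holds exactly when some testlet is splittable. These are Conditions P1 and P2 of Fang et al. (2021).

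Their Theorem 2 first identifies the unique variances by a row-deletion argument of the type in Anderson and Rubin (1956, Theorem 5.1). That route needs at least $2(G+1)+1$ items, which would be eleven in Example 2. Our proof identifies the general loadings first and the unique variances last.

## 5. Discussion

Identifiability of the extended bifactor model is now characterized at every parameter value, for both linear and probit responses. The same criterion covers the standard model and all block-diagonal models between the two. When it fails, equivalent parameters exist arbitrarily close to the true one, so restricting estimation to a small neighbourhood does not help.

The results assume a known testlet partition and a single general factor. They do not characterize the two-tier model. They also do not cover the logistic link, for which the reduction of Section 3 is unavailable.

---

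# Supplementary Material

## A. Proofs for Block-Diagonal Models

Write $U\doteq V$ if two matrices agree off the diagonal. Put $M_g=(a_{-g},c^{(g)}_{-g})$, so that

$$C_{g,-g}=A_gM_g^T .\tag{A.1}$$

Primes mark quantities belonging to another parameter $\theta'$. We use two elementary facts throughout.

- **(F1)** If $(a',b',\Sigma')$ is close enough to $(a,b,\Sigma)$ and reproduces the off-diagonal entries of $C$, then $\Sigma'$ is positive definite and the diagonal of $C$ is matched by a positive $\lambda'$ close to $\lambda$.
- **(F2)** If $g\in\mathcal H$ and a diagonal matrix $D$ has all its columns in the column space of $A_g$, then $D$ is supported on the pivotal items.

Lemmas 1–4 hold for every $F$. Lemmas 1 and 2 rework arguments of Fang et al. (2021), and the relation $A_g'=A_gR$ behind Lemma 3 appears in the proof of their Proposition 1. The new steps are the linear constraint in Lemma 3 and its converse in Lemma 4.

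**Lemma 1.**

*(a) If $u$ has at least three nonzero entries and $uu^T\doteq\kappa vv^T$ for a real $\kappa$, then $uu^T=\kappa vv^T$.*

*(b) If R1 fails, the model is not locally identifiable at $\theta$.*

*(c) If R1 holds and $\theta'$ is equivalent to $\theta$ with $a'=\pm a$, then $\theta'$ arises from $\theta$ by sign changes.*

*Proof.* (a) Given $i$, choose distinct $k,l\ne i$ with $u_ku_l\ne0$. Then $u_i^2=(u_iu_k)(u_iu_l)/(u_ku_l)=\kappa v_i^2$.

(b) Take $t\ne1$ near $1$. If $|\mathcal Q_g|\le1$, multiply $b_g$ by $t$ and divide each $\sigma_{gh}$, $h\neq g$, by $t$. This changes $\theta$ unless $b_g=0$ and $g$ is isolated. In that case, set one entry of $b_g$ to $t-1$ instead. If $g$ is isolated and $|\mathcal Q_g|=2$, multiply the two nonzero entries of $b_g$ by $t$ and $1/t$. In each case (F1) applies.

(c) By (2.1), $b_g'b_g'^T\doteq b_gb_g^T$ and $\sigma_{gh}'b_g'b_h'^T=\sigma_{gh}b_gb_h^T$. If $|\mathcal Q_g|\ge3$, part (a) gives $b_g'=\pm b_g$. Otherwise some $\sigma_{gh}\ne0$, so $b_g'=tb_g$. The nonzero off-diagonal entry of $b_gb_g^T$ then gives $t^2=1$. Once the signs are aligned, (2.1) gives $\Sigma'=\Sigma$ and $\lambda'=\lambda$. ∎

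**Lemma 2.** *Assume R1, let $g\in\mathcal H$ be isolated, and consider the equation*

$$\beta\beta^T\doteq b_gb_g^T+\varepsilon a_ga_g^T.\tag{A.2}$$

*(a) $\mathcal P_g=\emptyset$ if and only if $g$ is splittable. In that case (A.2) has no solution $\beta$ for $\varepsilon\ne0$.*

*(b) If $\mathcal P_g\ne\emptyset$, then $a^{\{g\}}\in\mathcal L_g$. Moreover, for all small $\varepsilon$, (A.2) has a solution with $\beta\to b_g$ as $\varepsilon\to0$.*

*Proof.* (a) Since $n_g\ge3$, the set $\mathcal P_g$ is empty exactly when $n_g\ge4$ and no item is pivotal. A splittable testlet has both properties.

Conversely, assume both and sort the nonzero rows into classes of parallel rows. At least two nonzero rows lie outside each class. If some class contains two rows, pair them with two rows outside it. Otherwise pair any four nonzero rows. Either way we obtain disjoint independent pairs $I$ and $I'$, so $g$ is splittable.

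The $(I,I')$ block of the right side of (A.2) is $A_g[I]\operatorname{diag}(\varepsilon,1)A_g[I']^T$. It has rank two for $\varepsilon\ne0$, while the same block of $\beta\beta^T$ has rank at most one.

(b) Suppose $n_g=3$. The first claim is then immediate. Let $K$ be the right side of (A.2). For $\{i,k,l\}=\mathcal Q_g$, take $\beta[i]=\operatorname{sign}(b[i])(K_{ik}K_{il}/K_{kl})^{1/2}$, and set the other entries to zero. This solves (A.2) for small $\varepsilon$.

Otherwise some item $j$ is pivotal. The other rows form a rank-one matrix with nonzero second column, so $a_g=tb_g+se_j$ for some $t,s$. Since $c^{(g)}$ is $b_g$ padded with zeros, $a^{\{g\}}\in\mathcal L_g$. A solution of (A.2) is $\beta=\rho b_g+(\varepsilon ts/\rho)e_j$ with $\rho=(1+\varepsilon t^2)^{1/2}$. ∎

Call $h\ne g$ a *partner* of $g\in\mathcal H$ if either $h\in\mathcal H$, or $\{g,h\}\in F$ and $a_h\ne0$.

**Lemma 3.** *Assume R1, and let $g\in\mathcal H$ have a partner.*

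*(a) We have $a_{-g}\ne0$. If $g$ is not isolated, $M_g$ has rank two.*

*(b) If $\theta'$ is equivalent to $\theta$, then $A_g'$ has rank two and $a'\in\mathcal L_g$. If in addition $a'=ta$, then $t=\pm1$.*

*Proof.* Let $h$ be a partner.

(a) We have $a_h\neq0$. Restricting a relation $\alpha a_{-g}+\gamma c^{(g)}_{-g}=0$ to testlet $h$ gives $\alpha a_h+\gamma\sigma_{gh}b_h=0$. For either kind of partner this forces $\alpha=0$. If $g$ is not isolated, then $c^{(g)}_{-g}\ne0$ by R1, so $\gamma=0$.

(b) **Case 1: $g$ is not isolated.** The matrix (A.1) has rank two, so $A_g'$ has the same column space as $A_g$. The matrix $D=A_g'A_g'^T-A_gA_g^T$ is diagonal, and by (F2) it is supported on $\mathcal P_g$.

Choose $x$ with $A_g'^Tx=(1,0)^T$, and put $v=(p,q)^T=A_g^Tx$. Applying $C_{-g,g}$ and $A_g'A_g'^T$ to $x$ gives

$$a'_{-g}=M_gv,\qquad a_g'=A_gv+Dx .$$

Thus $a'-pa-qc^{(g)}$ is supported on $\mathcal P_g$, and $a'\in\mathcal L_g$. If $a'=ta$, then $p=t$ by (a), and $1=x^Ta_g'=tp=t^2$.

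**Case 2: $g$ is isolated.** Now $C_{g,-g}=a_ga_{-g}^T\ne0$, so $a_g$ lies in the column space of $A_g'$. If $A_g'$ had rank one, then $A_g'A_g'^T=\kappa a_ga_g^T$ and $b_gb_g^T\doteq(\kappa-1)a_ga_g^T$. By Lemma 1(a), this contradicts $g\in\mathcal H$. The rank assertion is therefore proved in both cases.

Since $A'_g$ has rank two, $M_g'$ has rank one. We claim that its second column is zero. If $h\in\mathcal H$, then $g$ is a partner of $h$, so $A_h'$ has rank two. Otherwise $\sigma_{gh}'=0$ and $a_g'a_h'^T=a_ga_h^T\ne0$. In both situations $a_h'\ne0$, so the second column of $M_g'$ equals $\gamma a_{-g}'$ for some $\gamma$. On testlet $h$ this reads $\sigma_{gh}'b_h'=\gamma a_h'$, which forces $\gamma=0$ in both situations.

Hence $a_g'a_{-g}'^T=a_ga_{-g}^T$, so $a_g'=sa_g$ and $a_{-g}'=a_{-g}/s$ for some $s\ne0$. The vector $b_g'$ solves (A.2) with $\varepsilon=1-s^2$. If $\mathcal P_g=\emptyset$, Lemma 2(a) gives $a'=\pm a$. Otherwise $a'\in\operatorname{span}\{a,a^{\{g\}}\}\subseteq\mathcal L_g$ by Lemma 2(b). Finally, $a'=ta$ gives $t=s=1/s$. ∎

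For the converse, let $y=y(t)\in\mathbb R^J$ tend to $a$ as $t\to0$, and put $W=C-\Lambda-yy^T$. Say that testlet $g$ *adapts* to $y$ if, for small $t$, there are vectors $b_g'\to b_g$ such that

$$W_{gg}\doteq b_g'b_g'^T\quad\text{and every column of }W_{g,-g}\text{ is a multiple of }b_g'.$$

**Lemma 4.** *Assume R1.*

*(a) Suppose every testlet adapts to $y$, and $y_gy_h^T=a_ga_h^T$ for all $\{g,h\}\in F$. Then there are points $\theta(t)\to\theta$, equivalent to $\theta$, with loadings $y$ and $b'$.*

*(b) A testlet $g\notin\mathcal H$ adapts if $y_g$ is a multiple of $b_g$.*

*(c) A testlet $g\in\mathcal H$ with a partner adapts if $y\in\mathcal L_g$ and*

$$y_g=A_gu,\qquad y_{-g}=M_gv,\qquad v^Tu=1$$

*for some $u,v\in\mathbb R^2$, whose second coordinates are required to vanish if $g$ is isolated.*

*Proof.* (a) For $g\ne h$, the columns of $W_{gh}$ are multiples of $b_g'$ and its rows are multiples of $b_h'^T$. Hence $W_{gh}=\sigma_{gh}'b_g'b_h'^T$ with $\sigma'_{gh}=\sigma'_{hg}$. Since $W_{gh}\to\sigma_{gh}b_gb_h^T$ and $b_g,b_h\ne0$, we have $\sigma_{gh}'\to\sigma_{gh}$. For $\{g,h\}\in F$ we have $W_{gh}=0$, so $\sigma_{gh}'=0$. Now apply (F1).

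(b) Write $a_g=\alpha b_g$ and $y_g=\alpha'b_g$, and take $b_g'=(1+\alpha^2-\alpha'^2)^{1/2}b_g$.

(c) Suppose first that $g$ is isolated. Then $y_g=sa_g$ and $y_{-g}=a_{-g}/s$ with $s\to1$. Therefore $W_{g,-g}=0$ and $W_{gg}=b_gb_g^T+(1-s^2)a_ga_g^T$. If $\mathcal P_g\ne\emptyset$, apply Lemma 2(b). If $\mathcal P_g=\emptyset$, then $y=pa+qc^{(g)}$. This forces $s=p=1/s$, and we take $b_g'=b_g$.

Now suppose that $g$ is not isolated. By Lemma 3(a), the expansion

$$y=pa+qc^{(g)}+\sum_{j\in\mathcal P_g}\tau_je_j$$

is unique. Thus $v=(p,q)^T\to(1,0)^T$ and $\tau_j\to0$. For $j\in\mathcal P_g$, write $e_j=A_gf_j$, so that $u=v+\sum_j\tau_jf_j$. The first coordinate of $f_j$ is nonzero, because $b_g$ has at least two nonzero entries. Hence $f_j^Tv$ stays away from zero, and we may define

$$T=I_2-uu^T+\sum_{j\in\mathcal P_g}\frac{\tau_j}{f_j^Tv}\,f_jf_j^T .$$

This matrix is symmetric, and $Tv=v-u+\sum_j\tau_jf_j=0$. So $T=\kappa ww^T$ with $w=(-q,p)^T$. Since $T\to\operatorname{diag}(0,1)$, we have $\kappa\to1$.

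Put $b_g'=\sqrt\kappa\,A_gw$, which tends to $b_g$. Each $A_gf_jf_j^TA_g^T=e_je_j^T$ is diagonal, so

$$b_g'b_g'^T=A_gTA_g^T\doteq A_g(I_2-uu^T)A_g^T=W_{gg}.$$

Finally, $W_{g,-g}=A_g(I_2-uv^T)M_g^T$. Because $v^T(I_2-uv^T)=0$, the columns of $I_2-uv^T$ are multiples of $w$. The columns of $W_{g,-g}$ are therefore multiples of $b_g'$. ∎

**Proof of Theorem 1.** Identifiability implies local identifiability, since there are finitely many sign changes. Regularity also implies it, since an immersion is locally injective. It therefore suffices to prove the following three statements.

**Step 1: R1 and R2 imply identifiability.** We first record a consequence of the two conditions:

$$\text{if }m\le2,\text{ then }\mathcal H\ne\emptyset,\text{ every }g\in\mathcal H\text{ has a partner, and }\mathcal L=\operatorname{span}\{a\}.\tag{A.3}$$

Indeed, if $m=2$, then $\dim\mathcal L_0=2$ forces $\mathcal H\ne\emptyset$, and the other active cluster supplies a partner. If $m\le1$, then $|\mathcal H|\ge2$, because $\mathbb R^J$ and each $\mathcal L_g$ have dimension at least two.

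Let $\theta'$ be equivalent to $\theta$. For distinct clusters, (2.1) gives

$$a'^X(a'^{X'})^T=a^X(a^{X'})^T.\tag{A.4}$$

If $m\ge2$, it follows that $a'$ vanishes on the inactive clusters. On the active ones, $a'^X=t_Xa^X$, with $t_Xt_{X'}=1$ for $X\ne X'$. For $m\ge3$ this gives $a'=\pm a$. For $m\le2$ we have $a'\in\mathcal L_0$, so (A.3) and Lemma 3(b) give $a'\in\mathcal L$ and then $a'=\pm a$. Lemma 1(c) completes the step.

**Step 2: local identifiability implies R1 and R2.** By Lemma 1(b), we may assume R1. Suppose R2 fails. The space $\mathcal L$ contains $a$, and it equals $\mathbb R^J$ if $a=0$. Hence $\dim\mathcal L\ge2$ and $m\le2$. In each case below, Lemma 4(a) produces equivalent points $\theta(t)\ne\theta$ that tend to $\theta$.

*Case 1: $m=2$.* Here $\mathcal L=\mathcal L_0$. Take $y=e^ta^X+e^{-t}a^{X'}$, which preserves the products required for $F$. Testlets outside $\mathcal H$ adapt by Lemma 4(b).

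Let $g\in\mathcal H$, say $g\in X$. Since $y\in\mathcal L_g$, we can write $y_{-g}=M_gv$, taking the second coordinate of $v$ to be zero if $g$ is isolated. The vector $c^{(g)}$ vanishes on $X'$, so the first coordinate of $v$ is $e^{-t}$. Lemma 4(c) applies with $u=(e^t,0)^T$.

*Case 2: $m\le1$ and $|\mathcal H|\ge2$.* Every vector of $\mathcal L$ is supported on the active cluster, so the products required for $F$ all vanish. For $y\in\mathcal L$ and $g\in\mathcal H$, define $v_g=(p_g,q_g)^T$ by $y_{-g}=M_gv_g$, with $q_g=0$ if $g$ is isolated. By Lemma 3(a), $v_g$ is unique and linear in $y$.

For any $h\in\mathcal H\setminus\{g\}$, the definition of $v_h$ gives $y_g=A_gu_g$ with $u_g=(p_h,\sigma_{gh}q_h)^T$. The vector $u_g$ does not depend on $h$, since $A_g$ has rank two. Its second coordinate vanishes if $g$ is isolated. Moreover,

$$v_g^Tu_g=p_gp_h+\sigma_{gh}q_gq_h=v_h^Tu_h .$$

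Thus all the products $v_g^Tu_g$ equal one quadratic form $N(y)$ on $\mathcal L$, and $N(a)=1$. Choose $z\in\mathcal L\setminus\operatorname{span}\{a\}$ and set

$$y(t)=\frac{a+tz}{N(a+tz)^{1/2}} .$$

For small $t\neq0$ we have $N(y(t))=1$ and $y(t)\ne a$. Members of $\mathcal H$ adapt by Lemma 4(c). For $k\notin\mathcal H$, the vector $y_k=p_ga_k+q_g\sigma_{gk}b_k$ is a multiple of $b_k$, so Lemma 4(b) applies.

*Case 3: $m\le1$ and $|\mathcal H|\le1$.* Let $g$ be the member of $\mathcal H$ if there is one. Otherwise let $g$ be any testlet, chosen in the active cluster if $m=1$. Take

$$y=a\cos t+c^{(g)}\sin t,\qquad b_g'=-a_g\sin t+b_g\cos t .$$

Both $a$ and $y$ are supported on the cluster of $g$, so the products required for $F$ vanish. With $v=(\cos t,\sin t)^T$ and $w=(-\sin t,\cos t)^T$ we have $I_2-vv^T=ww^T$. Hence $W_{gg}=b_g'b_g'^T$ and $W_{g,-g}=b_g'(M_gw)^T$, so $g$ adapts. All other testlets adapt by Lemma 4(b). Finally, $(y_g,b_g')$ is a nontrivial rotation of $A_g\ne0$, so $\theta(t)\ne\theta$.

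**Step 3: R1 and R2 imply regularity.** Let $(\dot a,\dot b,\dot\Sigma,\dot\lambda)$ lie in the kernel of the Jacobian, and let dots denote derivatives in this direction. We first prove the following analogue of Lemma 3(b):

$$\text{if }g\in\mathcal H\text{ has a partner, then }\dot a\in\mathcal L_g,\text{ and }\dot a=ta\text{ implies }t=0.\tag{A.5}$$

Differentiating (A.1) gives $\dot A_gM_g^T+A_g\dot M_g^T=0$.

Suppose $g$ is not isolated. Then $A_g$ and $M_g$ have rank two, so $\dot A_g=A_gR$ and $\dot M_g=-M_gR^T$ for a $2\times2$ matrix $R$. The matrix $D=A_g(R+R^T)A_g^T=-\dot\Lambda_{gg}$ is supported on $\mathcal P_g$ by (F2). Choose $x$ with $A_g^Tx=(1,0)^T$, and put $v=-R^T(1,0)^T$. Then $\dot a_{-g}=M_gv$ and $\dot a_g=A_gv+Dx$, so $\dot a\in\mathcal L_g$. If $\dot a=ta$, the first columns of $\dot A_g$ and $\dot M_g$ give $R_{11}=t=-R_{11}$, so $t=0$.

Suppose $g$ is isolated. The differentiated equation becomes

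$$\dot a_ga_{-g}^T+a_g\dot a_{-g}^T+b_g(\dot c^{(g)}_{-g})^T=0 .$$

Hence, for some $\alpha$ and $\gamma$,

$$\dot a_g=\alpha a_g+\gamma b_g,\qquad \dot a_{-g}=-\alpha a_{-g},\qquad \dot c^{(g)}_{-g}=-\gamma a_{-g}.$$

On a partner $h$, the last equation reads $\dot\sigma_{gh}b_h=-\gamma a_h$, which forces $\gamma=0$. So $\dot a=2\alpha a^{\{g\}}-\alpha a$, and $\dot a=ta$ gives $t=\alpha=-\alpha=0$.

If $\mathcal P_g\ne\emptyset$, Lemma 2(b) shows that $\dot a\in\mathcal L_g$. Otherwise $g$ is splittable, and there are $x,x'$ with disjoint supports and $A_g^Tx=A_g^Tx'=(1,0)^T$. The matrix $2\alpha a_ga_g^T+\dot b_gb_g^T+b_g\dot b_g^T$ is diagonal. Multiplying it by $x^T$ on the left and $x'$ on the right gives $\alpha=0$. This proves (A.5).

If $m\ge2$, differentiating the between-cluster blocks shows that $\dot a$ vanishes on the inactive clusters. On the active ones, $\dot a^X=t_Xa^X$, with $t_X+t_{X'}=0$ for $X\ne X'$. For $m\ge3$ this gives $\dot a=0$. For $m\le2$ we have $\dot a\in\mathcal L_0$, and (A.3) and (A.5) give $\dot a=0$.

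It follows that $\dot b_gb_g^T+b_g\dot b_g^T\doteq0$. So $\dot b_g$ vanishes outside $\mathcal Q_g$, and any two of the ratios $\dot b[j]/b[j]$, $j\in\mathcal Q_g$, sum to zero. If $|\mathcal Q_g|\ge3$, the ratios all vanish. Otherwise some $\sigma_{gh}\ne0$, and $\dot C_{gh}=0$ shows that $\dot b_g$ is a multiple of $b_g$. The two ratios are then equal, so again they vanish. Thus $\dot b=0$, and (2.1) gives $\dot\Sigma=0$ and $\dot\lambda=0$. ∎

## B. Proofs for Extended Models and Other Patterns

**Proof of Theorem 2.** Assume R1. Here $\mathcal L_0=\mathbb R^J$, so R2 fails if $|\mathcal H|\le1$. By Theorem 1, it remains to show that R2 is equivalent to E1 when $|\mathcal H|\ge3$, and to E2 when $|\mathcal H|=2$.

**Case 1: $|\mathcal H|\ge3$.** Suppose $y\in\mathcal L\setminus\operatorname{span}\{a\}$. For each $g\in\mathcal H$, choose $p_g,q_g$ such that $y-p_ga-q_gc^{(g)}$ is supported on $\mathcal P_g$. Comparing the representations for $g$ and $h$ on a third member of $\mathcal H$ gives $p_g=p_h$. After subtracting a multiple of $a$, we may assume that every $p_g=0$.

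Then $y_k=r_kb_k$ for every $k$, where $r\ne0$ and $r_k=q_g\sigma_{gk}$ for all $g\in\mathcal H\setminus\{k\}$. No member of $\mathcal H$ is isolated, since these equations would then give $r=0$. Hence $(r_g-q_g)b_g$ is supported on the pivotal items of $g$.

The unit vectors of two pivotal items would span the column space of $A_g$ and force $n_g=2$. So if $n_g\ge3$, there is at most one pivotal item, and $|\mathcal Q_g|\ge2$ gives $r_g=q_g$. Thus (2.2) holds.

Conversely, let $r\ne0$ solve (2.2), and put $y_k=r_kb_k$. For $g\in\mathcal H$, the vector $y-q_gc^{(g)}$ is zero if $n_g\ge3$. If $n_g=2$, it is supported on the two nonzero rows of $A_g$, both of which are pivotal. So $y\in\mathcal L$. Also $y\neq0$, and $y$ is not a multiple of $a$, because $y_g$ is a multiple of $b_g$ for $g\in\mathcal H$. Hence R2 fails.

**Case 2: $\mathcal H=\{g,h\}$.** If $g$ is isolated, then $y_g$ is a multiple of $a_g$ for every $y\in\mathcal L_h$. If $g$ is also splittable, then $\mathcal L_g=\operatorname{span}\{a,c^{(g)}\}$, and so $\mathcal L=\operatorname{span}\{a\}$. Thus E2(i) implies R2.

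Suppose E2(i) fails. For $k\in\mathcal H$, define

$$\widetilde{\mathcal L}_k=\begin{cases}\operatorname{span}\{a,\ e_j\ (j\in\mathcal B_k)\}&\text{if $k$ is isolated},\\ \operatorname{span}\{a,\ c^{(k)},\ e_j\ (j\in\mathcal P_k)\}&\text{otherwise}.\end{cases}$$

Then $\mathcal L_k\subseteq\widetilde{\mathcal L}_k$, with equality if $k$ is not isolated. Let $y\in\widetilde{\mathcal L}_g\cap\widetilde{\mathcal L}_h$. If $g$ is isolated, then $y_g$ is a multiple of $a_g$, so $y\in\operatorname{span}\{a,a^{\{g\}}\}\subseteq\mathcal L_g$ by Lemma 2. The same argument applies to $h$. Therefore $\mathcal L=\widetilde{\mathcal L}_g\cap\widetilde{\mathcal L}_h$.

Each of the two spanning lists is linearly independent by Lemma 3(a). By the dimension formula, the intersection is a line exactly when the combined list, with $a$ included once, is linearly independent. Eliminating the unit vectors from this list gives E2(ii). ∎

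**Proof of Proposition 1.** We may assume $F\ne\emptyset$, so that $|\mathcal H|\ge2$. By Lemma 1(b), we may also assume R1. Let $\theta'$ be equivalent to $\theta$ in the extended model. Lemma 3(b), applied in that model, shows that $A_g'$ has rank two for all $g\in\mathcal H$. For $\{g,h\}\in F$, the matrix

$$A_g'\operatorname{diag}(1,\sigma_{gh}')A_h'^T=a_ga_h^T$$

has rank one, so $\sigma_{gh}'=0$. Hence $\theta$ has the same equivalent points in both models, and Theorem 2 applies. ∎

**Proof of Corollary 1.** Outside a null set, all loadings and free correlations are nonzero, and any two rows of each $A_g$ are independent. At such points, R1 is equivalent to the stated lower bounds on the $J_g$. Assume these bounds. Then $\mathcal H=\{1,\dots,G\}$, so Proposition 1 applies. An item is pivotal exactly when its testlet has two items. For $G=1$ the conditions of Theorem 2 fail.

Let $G=2$. If the correlation is fixed at zero, no items remain in E2(ii), and E2(i) is D2. If it is free, consider the rows of $(a,c^{(1)},c^{(2)})$. Those of testlet 1 span the plane generated by $(1,0,0)$ and $(0,1,\sigma_{12})$. Those of testlet 2 span the plane generated by $(1,0,0)$ and $(0,\sigma_{12},1)$. These planes differ, so E2(ii) holds exactly when neither testlet is deleted. This is D1.

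Let $G\ge3$, and suppose $r\ne0$ solves (2.2). If some $J_g\ge3$, then $r_g=q_g\ne0$. This gives $\sigma_{hg}\ne0$ and $\sigma_{hk}=\sigma_{hg}\sigma_{gk}$ for all distinct $h,k\ne g$, which happens only on a null set. It remains to consider the case where every $J_g=2$.

- Suppose $r$ has a single nonzero entry $r_g$. Then $\sigma_{hg}\ne0$ and $\sigma_{hk}=0$ for all distinct $h,k\ne g$, so $\Gamma$ is a star with centre $g$. Conversely, for such a star, the $g$th unit vector solves (2.2) with $q_g=0$.
- Suppose $r$ has at least two nonzero entries. Then every $q_h\ne0$. If $r_k\ne0$, then $\sigma_{hk}\ne0$ and $r_h=q_k\sigma_{kh}\ne0$ for all $h\ne k$. So $r$ has no zero entry and $\Gamma$ is complete. For $G\ge4$ we obtain $\sigma_{13}\sigma_{24}=\sigma_{14}\sigma_{23}$, which defines a null set. For $G=3$, the vector $r=(\sigma_{12}\sigma_{13},\sigma_{12}\sigma_{23},\sigma_{13}\sigma_{23})^T$ is always a solution.

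These are exactly the exceptions in D4. ∎

## C. Proofs of the Results in Sections 3 and 4

**Proof of Theorem 3.** Put $s_j=(1+a[j]^2+b[j]^2)^{-1/2}$ and $\tau_j=s_jd_j$. Let $\tilde\theta$ have loadings $s_ja[j]$ and $s_jb[j]$, correlation matrix $\Sigma$, and unique variances $s_j^2$. The map $(d,a,b,\Sigma)\mapsto(\tau,\tilde\theta)$ commutes with sign changes. It is a diffeomorphism onto $\mathbb R^J\times\mathfrak P_1$, where $\mathfrak P_1$ is the submanifold of $\mathfrak P(F)$ on which $C$ has unit diagonal.

The responses are distributed as $\mathbf 1\{Z_j\ge-\tau_j\}$, $j=1,\dots,J$, with $Z\sim N(0,C(\tilde\theta))$. We have $P(Y_j=1)=\Phi(\tau_j)$. The derivative of $P(Y_i=Y_j=1)$ with respect to $C_{ij}$ is the bivariate normal density at $(\tau_i,\tau_j)$, which is positive (Plackett, 1954). So the map from $(\tau,C)$ to the response probabilities is an injective immersion.

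Every point of $\mathfrak P(F)$ equivalent to $\tilde\theta$ lies in $\mathfrak P_1$. Likewise, every kernel vector of the Jacobian of $C$ at $\tilde\theta$ is tangent to $\mathfrak P_1$. Hence each of the three properties holds for the probit model exactly when it holds for the linear model at $\tilde\theta$. Rescaling the items preserves these properties and carries $\tilde\theta$ to $(a,b,\Sigma,\mathbf 1)$. ∎

**Proof of Theorem 4.** Consider the following problem: given $z\in\mathbb Z^k$ with $\sum_iz_i=0$, is there a nonconstant $s\in\{\pm1\}^k$ with $z^Ts=0$? Equivalently, does some nonempty proper subset of the entries sum to zero?

This problem is NP-hard. Take an instance of Subset Sum (Karp, 1972) with positive integers $x_1,\dots,x_n$ and target $S>0$, and let $z=(x_1,\dots,x_n,-S,S-\sum_ix_i)$. By passing to the complement, a zero-sum subset can be assumed to omit the last entry. It then consists of $-S$ and some $x_i$ summing to $S$.

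Given $z$, define the rational matrices

$$K=\Big(\frac1{2k}I+zz^T\Big)^{-1},\qquad \Omega^s=K-ss^T .$$

The matrix $\Omega^s$ is positive definite exactly when $s^TK^{-1}s=\tfrac12+(z^Ts)^2<1$, that is, when $z^Ts=0$. In particular $\Omega^{\mathbf 1}$ is positive definite. The diagonal entries $\omega_i=K_{ii}-1$ are thus positive, and they do not depend on $s$.

Take $3k$ testlets of three items each, and arrange the testlets in $k$ triples. Let $F$ consist of the pairs within a triple. Let $\Theta^s$ be the $3k\times3k$ matrix with diagonal blocks $3\omega_iI_3$ and off-diagonal blocks $\Omega^s_{il}\mathbf 1\mathbf 1^T$. It acts as $3\Omega^s$ on vectors that are constant on each triple. It acts as multiplication by $3\omega_i$ on vectors that are supported on triple $i$ and sum to zero. So $\Theta^s$ is positive definite exactly when $z^Ts=0$.

For such $s$, define $\theta^s\in\mathfrak P(F)$ as follows. All items of triple $i$ have $a[j]=s_i$, $b[j]=(3\omega_i)^{1/2}$ and $\lambda_j=1$, and $\Sigma$ is the correlation matrix of $\Theta^s$. The covariance of two distinct items is

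- $K_{il}$ if they belong to different triples $i$ and $l$;
- $1$ if they belong to different testlets of one triple;
- $1+3\omega_i$ if they belong to the same testlet of triple $i$.

The variances are $2+3\omega_i$. Thus all the $\theta^s$ give the same rational matrix $C$, which is computable in polynomial time.

Conversely, let $\theta'\in\mathfrak P(F)$ give $C$. Within triple $i$, the three equations $a_g'a_h'^T=\mathbf 1\mathbf 1^T$ force all general loadings to equal a common $s_i\in\{\pm1\}$. By Lemma 1(a), after changing the signs of testlet factors, $b'[j]=(3\omega_i)^{1/2}$ on triple $i$. Equation (2.1) then shows that $\Sigma'$ is the correlation matrix of $\Theta^s$. Hence $z^Ts=0$ and $\theta'=\theta^s$.

There are therefore finitely many points equivalent to $\theta^{\mathbf 1}$, and the model is locally identifiable there. It is identifiable there exactly when $z^Ts=0$ has no nonconstant solution. ∎
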